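# The exact minimax error of learning without a teacher from slowly drifting, dependent categories

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary

This paper takes up "learning without a teacher" in the form given to it in [1]. The categories $\theta_1,\theta_2,\dots\in\{1,\dots,s\}$ are dependent and unobserved, and the pattern $x_n$ is drawn from a known density determined by $\theta_n$. From the patterns alone, the observer has to estimate the vector $q_n$ of conditional probabilities of $\theta_n$ given the earlier categories.

The algorithm of [1] is a dynamic stochastic approximation in the sense of Dupač [2]:

$$g_n=g_{n-1}+an^{-\alpha}\,[F_n(x_n)-g_{n-1}],\tag{1.1}$$

where $F_n(x_n)$ is unbiased for $q_n$. Suppose that $q_{n+1}-q_n$ has mean square $O(n^{-2\omega})$, with $3/4<\omega<3/2$. Then Theorem 5.2 of [1], with $\alpha=2\omega/3$, gives a mean square error $O(n^{-2\omega/3})$. This is the order obtained for independent categories too. We therefore ask: **does the dependence of the categories cost anything, and is (1.1) the best way to meet it?**

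The question arises from a special feature of the model. With $e_i$ the $i$-th unit vector, the noise in (1.1) splits as

$$F_n(x_n)-q_n=(e_{\theta_n}-q_n)+(F_n(x_n)-e_{\theta_n}).$$

The later drift may react to the first term but not to the second, and the observer cannot separate the two.

We answer the question for $0<\omega<3/2$, when the densities converge to linearly independent limits and $q_n$ stays in slowly shrinking neighbourhoods of a positive vector $q$. Error and drift are both measured in the $\chi^2$ norm at $q$, and the drift has mean square at most $L^2n^{-2\omega}$ in every direction. Let $\rho_1,\dots,\rho_{s-1}\in(0,1]$ be the squared canonical correlations between category and pattern. We prove that

$$\lim_{n\to\infty}n^{2\omega/3}\inf_{g_n}\sup_P E|g_n-q_n|^2=C^*:=\sum_{j=1}^{s-1}C(\rho_j),\tag{1.2}$$

where the infimum is over all estimators and

$$C(\rho)=\Big(\frac{4L^2}{3\rho^2J(\rho)}\Big)^{1/3},\qquad J(\rho)=\frac{1-\rho^2+2\rho\log\rho}{(1-\rho)^3},\qquad J(1)=\frac13 .$$

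The limit is attained by an explicit algorithm which uses $L$ and $\omega$, but not $q$. There are three consequences.

* Dependence raises the $j$-th term of the risk by the factor $J(\rho_j)^{-1/3}>1$ over a value attainable for independent categories. At $\rho_j=1/2$ this factor is about $1.30$.
* If any two limiting densities overlap, no algorithm (1.1) is asymptotically minimax. For two categories, however, one tuned to $q$ is always within a factor $1.082$ of the optimum.
* For two categories with fixed densities and a regular decision boundary, we obtain the exact minimax excess probability of misclassification.

Later work on tracking has given upper bounds for drift that reacts to the past [3], Gaussian lower bounds [4], and regret rates for drifting class probabilities without labels [5], [6]. The best linear weights for a non-random drift belong to the theory of Sacks and Ylvisaker [7]. None of these results gives (1.2).

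The closest ideas come from problems in which the signal may react to *all* of the noise. These are mixed $H_2/H_\infty$ analysis [8] and feedback communication [9], [10]. That situation corresponds to $\rho=1$. Indeed, $C(1)=(2L)^{2/3}$ is twice the small-power form of Kim's feedback capacity [10] for differenced white noise and power $L^2$, and no novelty is claimed for this end value. Our least favourable drift is a linear feedback scheme in the spirit of Schalkwijk and Kailath [9], and the passage to a Gaussian limit follows Le Cam's method. What appears to be new is the solution for $0<\rho<1$, that is, for categories which the patterns do not reveal.

The lemmas are collected in Section 2 and the problem is formulated in Section 3. Section 4 proves (1.2) and its consequence for classification. Section 5 makes the comparisons with (1.1) and with independent categories.

## § 2. Preliminaries

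In this section we construct the optimal weights and the least favourable drift in continuous time. Fix $L>0$ and $0<\rho\le1$. For $0\le\delta<1$ put

$$\beta=\frac1\rho-1,\qquad c=\Big(\frac{9L^2}2\Big)^{1/3},\qquad w(z)=\frac z{1+\beta z},\qquad \Psi_\delta(z)=\int_\delta^z w(y)^2dy .$$

Integration gives

$$J(\rho)=\int_0^1\frac{y^2\,dy}{(\rho+(1-\rho)y)^2}\in[\tfrac13,1),\qquad \Psi_0(1)=\rho^2J(\rho),\qquad C(\rho)=\tfrac{2c}3\Psi_0(1)^{-1/3}.$$

Let $z(r)\in(\delta,1]$, $-T_\delta<r\le0$, be the increasing solution of

$$z'=\frac{c\,\Psi_\delta(z)^{2/3}}{w(z)},\qquad z(0)=1,\qquad\text{where } T_\delta=\int_\delta^1\frac{w(y)\,dy}{c\,\Psi_\delta(y)^{2/3}} .\tag{2.1}$$

Here $T_0=\infty$, while $T_\delta<\infty$ for $\delta>0$. Regard $w=w(z)$ and $\psi=\Psi_\delta(z)^{1/3}$ as functions of $r$. With $A=\Psi_\delta(1)^{-2/3}$, define

$$G=A\psi^2,\qquad k=G',\qquad \sigma=\frac{LA}c\,w,\qquad m=z\sigma .\tag{2.2}$$

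Thus $G(0)=1$ and $m(0)=\sigma(0)$.

**LEMMA 1.** (i) *The following relations hold:*

$$(\sigma^2)'=(k/z)^2,\qquad m'=LG+\frac{k^2}{2m},\tag{2.3}$$

$$L\int_{-T_\delta}^r\sigma=\frac kz+\beta k=\frac{2c}3A\psi,\tag{2.4}$$

$$m(0)^2+\beta\int_{-T_\delta}^0k^2\le\frac{2c}3A^2\Psi_0(1).\tag{2.5}$$

*For $\delta=0$, both sides of (2.5) equal $C(\rho)$.*

(ii) *Let $\delta=0$. Then $G$ and $k$ are jointly continuous in $(r,\rho)$. For $\rho$ in a compact subset of $(0,1]$, there is a constant $K$ such that*

$$G+k\le Ke^{r/K},\qquad 0<G'/G\le K,\qquad 0<m'/m\le K .$$

(iii) *If $\delta=0$ and $\rho<1$, then $k/G$ is not constant.*

**PROOF.** From (2.1) and $dw/dz=w^2/z^2$ we get

$$\psi'=\frac{cw}3,\qquad w'=\frac{c\psi^2w}{z^2},\qquad k=\frac{2c}3A\psi w .$$

Since $L^2=2c^3/9$, we have $\sigma^2=\frac{2c}9A^2w^2$, and the first part of (2.3) follows. The second follows from $z'\sigma=LG$ and $z\sigma'=k^2/(2m)$.

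Next, $k/z+\beta k=k/w=\frac{2c}3A\psi$. This function vanishes at $-T_\delta$ and has derivative $\frac{2c^2}9Aw=L\sigma$, which proves (2.4).

Since $k^2dr=\frac{4c}9A^2w^3dz$, the left side of (2.5) equals

$$\frac{2c}9A^2\Big[\rho^2+2\beta\int_\delta^1w(y)^3dy\Big].$$

The identity $\frac d{dz}(zw^2)=3w^2-2\beta w^3$ gives

$$\rho^2+2\beta\int_0^1w(y)^3dy=3\Psi_0(1),\tag{2.6}$$

and this completes (i).

For $\delta=0$, the ratios $w/z$ and $\psi/z$ lie between positive constants, locally uniformly in $\rho$. So do $z'/z$, $G/z^2$, $k/z^2$ and $m/z^2$. Together with (2.3), this gives the bounds in (ii). Continuity follows from the continuous dependence of the solution of (2.1) on $\beta$.

Finally, $k/G=\frac{2c}3w/\psi$. As $r\to-\infty$ we have $(w/\psi)^3\to3$. At $r=0$ the value is $\rho^3/\Psi_0(1)$, which is at most $3\rho$ by (2.6). This proves (iii). ∎

Now let $\delta>0$ and $T\ge T_\delta$. On $[-T_\delta,0]$ put $\phi=k/z$ and $\mu=L/\sigma$. On $[-T,-T_\delta)$ put $k=\phi=\mu=0$ and $\sigma=\sigma(-T_\delta)>0$. Then $\phi$ is Lipschitz, and $\mu$ is bounded and piecewise continuous.

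**LEMMA 2.** *Let $\zeta$, $B$, $B^*$ be independent. Here $\zeta$ is $N(0,\sigma(-T)^2)$, and $B$, $B^*$ are Brownian motions starting from $0$ at time $-T$, with variances $1$ and $\beta$ per unit time. Put*

$$M(r)=\zeta-\int_{-T}^r\phi\,dB,\qquad h(r)=\int_{-T}^r\mu M,\qquad Y(r)=\int_{-T}^rh+B(r)+B^*(r).\tag{2.7}$$

*Then $EM(r)^2=\sigma(r)^2$. The centred variable $S=M(0)-\int_{-T}^0k\,dB^*$ is independent of the whole path $Y$, and*

$$\frac{(E[Sh(0)])^2}{ES^2}\ge C(\rho)\Big(\frac{\Psi_\delta(1)}{\Psi_0(1)}\Big)^{2/3}.\tag{2.8}$$

**PROOF.** The first assertion follows from (2.3). Since $M$ is a martingale independent of $B^*$, (2.4) gives

$$E[Sh(r)]=\int_{-T}^r\mu\sigma^2=\phi(r)+\beta k(r).$$

Also $E[SB(r)]=-\int_{-T}^r\phi$ and $E[SB^*(r)]=-\beta\int_{-T}^rk$. Hence $E[SY(r)]=0$ for all $r$, and independence follows because all the variables are jointly Gaussian. Finally, $E[Sh(0)]=\frac{2c}3A\Psi_\delta(1)^{1/3}$, and $ES^2$ is the left side of (2.5). ∎

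The last lemma is Dupač's form of Chung's lemma ([2]; Lemma 3 of [1]), which we quote without proof.

**LEMMA 3.** *Let $0<\alpha<1$ and $A_1,A_2>0$. If $a_n\ge0$ and $a_{n+1}\le(1-A_1n^{-\alpha})a_n+A_2n^{-2\alpha}$ for all large $n$, then $\limsup n^\alpha a_n\le A_2/A_1$.*

## § 3. The formulation of the problem

The patterns take values in a $\sigma$-finite measure space, over which all integrals of densities are taken. Let $\mathcal F_t$ be generated by the outcomes $(\theta_u,x_u)$, $u\le t$. As in (3.2) of [1], the density of $(\theta_t,x_t)$ given $\mathcal F_{t-1}$ is

$$q_t(i)\,f_{t,i}(x),\tag{3.1}$$

where the probability vector $q_t$ is a function of $\theta_1,\dots,\theta_{t-1}$. Consequently, given all the categories, the patterns are independent with densities $f_{t,\theta_t}$.

The following assumptions are in force throughout.

**(A1)** The densities $f_{t,1},\dots,f_{t,s}$ are known, and linearly independent for each $t$. They converge in $L^1$ to linearly independent densities $f_1,\dots,f_s$.

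**(A2)** $q$ is a probability vector with positive coordinates, $L>0$ and $0<\omega<3/2$. The sequence $\varepsilon_t$ decreases to $0$, and $t^{\omega/3}\varepsilon_t\to\infty$.

For a positive probability vector $p$, put $\langle u,v\rangle_p=\sum_iu(i)v(i)/p(i)$. For $p=q$ we omit the subscript and write $|v|$ for the norm. The space $V=\{v:\sum_iv(i)=0\}$ is the orthogonal complement of $p$.

Let $\mathcal P$ be the class of all laws (3.1) such that, for every $t$,

$$|q_t-q|\le\varepsilon_t\quad\text{a.s.},\tag{3.2}$$

$$E\langle v,q_{t+1}-q_t\rangle^2\le L^2t^{-2\omega}|v|^2\quad\text{for all }v\in V.\tag{3.3}$$

Condition (3.2) localizes the problem at $q$. Condition (3.3) is hypothesis (iii) of Theorem 5.2 in [1], with its constant specified. For $s=2$ it reads

$$E(q_{t+1}(1)-q_t(1))^2\le L^2q(1)q(2)\,t^{-2\omega}.$$

Write $f_u=\sum_iu(i)f_i$. Let $\pi_p(x)$ be the a posteriori vector with coordinates $p(i)f_i(x)/f_p(x)$, taken equal to $p$ where $f_p=0$. Let $R_p$ be the matrix with columns $R_pe_i=\int\pi_pf_i$. Then

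$$\langle u,R_pv\rangle_p=\int\frac{f_uf_v}{f_p}.$$

Thus $R_p$ is self-adjoint for $\langle\cdot,\cdot\rangle_p$, and $R_pp=p$. It is positive definite by (A1), and $R_p\le I$ by Schwarz's inequality.

Let $v_1,\dots,v_{s-1}$ be an orthonormal basis of $V$ with $R_qv_j=\rho_jv_j$, and put $\beta_j=1/\rho_j-1$. These are the $\rho_j$ of (1.2). They all equal $1$ exactly when the $f_i$ have disjoint supports. For $s=2$ we have $\rho_1=1-\int f_1f_2/f_q$.

Define $\pi_{t,p}$ and $R_{t,p}$ in the same way from the $f_{t,i}$. The function $y\mapsto y_iy_j/\sum_lp(l)y_l$ is Lipschitz on the positive orthant, so $R_{t,p}\to R_p$. We shall use the statistic

$$F_{t,p}(x)=R_{t,p}^{-1}\pi_{t,p}(x),$$

which is the locally efficient unbiased estimator of mixing proportions (cf. [11]). Its coordinates sum to one, and $\int F_{t,p}f_{t,i}=e_i$. Hence, for every $p$,

$$E[F_{t,p}(x_t)\mid\mathcal F_{t-1}]=q_t .\tag{3.4}$$

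The vector $\pi_{t,p}(x)$ is continuous in $p$ uniformly in $(t,x)$, and $\sup_t\|R_{t,p}^{-1}\|<\infty$. Therefore $F_{t,p}(x)$ is locally bounded and continuous in $p$, uniformly in $(t,x)$.

The two noises and the drift have coordinates

$$\xi_{t,j}=\langle v_j,e_{\theta_t}-q_t\rangle,\qquad \eta_{t,j}=\langle v_j,F_{t,q}(x_t)-e_{\theta_t}\rangle,\qquad d_{t,j}=\langle v_j,q_{t+1}-q_t\rangle .$$

Suppose that $\theta_t$ has law $q$, and let $v\in V$. Then $\langle v,e_{\theta_t}\rangle$, $\langle v,\pi_{t,q}(x_t)\rangle$ and $\langle v,F_{t,q}(x_t)\rangle$ are centred. Their variances are $|v|^2$, $\langle v,R_{t,q}v\rangle$ and $\langle v,R_{t,q}^{-1}v\rangle$ respectively. Thus, uniformly over the laws satisfying (3.2),

$$E[\xi_{t,j}\xi_{t,l}]\to\mathbf 1\{j=l\},\qquad E\eta_{t,j}^2\to\beta_j\qquad(t\to\infty).\tag{3.5}$$

When the instant $n$ is under consideration, we write

$$b=n^{2\omega/3},\qquad r_t=(t-n)/b .$$

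The $L^2$ norm of a random variable is denoted by $\|\cdot\|_2$.

## § 4. Learning without a teacher

We construct the algorithm in three steps. Put $N=\lfloor\sqrt{nb}\rfloor$ and $n_0=n-N$. Then $N/n\to0$, and $N/b$ grows like a positive power of $n$. The estimator may be defined arbitrarily for the finitely many $n$ with $n\le2N$.

First, with $p^0$ the uniform vector, form the preliminary estimate

$$\tilde q=\frac1N\sum_{t=n_0-N}^{n_0-1}F_{t,p^0}(x_t),$$

and replace it by $p^0$ if some coordinate is not positive.

Secondly, let $G(r;\rho)$ be the function (2.2) with $\delta=0$. Let $\mathbf G_p(r)$ be the matrix which multiplies each eigenvector of $R_p$ with eigenvalue $\rho$ by $G(r;\rho)$. Put

$$\mathbf\Gamma_{t,p}=\mathbf G_p(r_{t+1})-\mathbf G_p(r_t),\qquad g_n(p)=p+\sum_{t=n_0}^{n-1}\mathbf\Gamma_{t,p}\,[F_{t,p}(x_t)-p].\tag{4.1}$$

Finally, let $\hat g_n$ be $g_n(\tilde q)$ with each coordinate truncated to $[0,1]$. This estimator depends on neither $q$ nor $\{\varepsilon_t\}$.

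**THEOREM 4.1.** *Assume (A1) and (A2). Then*

$$\limsup_{n\to\infty}\ b\,\sup_{\mathcal P}E|\hat g_n-q_n|^2\le C^*,$$

*and the same bound holds for $g_n(q)$. Moreover, $\sup_{\mathcal P}P(|\hat g_n-q|>\tau)=o(1/b)$ for each $\tau>0$.*

**PROOF.** Since $\mathbf G_p(0)=I$, summation by parts gives

$$q_n-g_n(p)=\mathbf G_p(r_{n_0})(q_{n_0}-p)+\sum_t\mathbf G_p(r_{t+1})(q_{t+1}-q_t)-\sum_t\mathbf\Gamma_{t,p}[F_{t,p}(x_t)-q_t],\tag{4.2}$$

with sums over $n_0\le t<n$. By Lemma 1(ii), the first term is $o(b^{-1/2})$, uniformly for $p$ near $q$.

*Step 1: the case $p=q$.* Fix $j$ and omit it from the notation. Write $G_t=G(r_t)$, $m_t=m(r_t)$ and $\Gamma_t=G_{t+1}-G_t$. Apart from the first term, the $v_j$-coordinate of (4.2) is $Z_n-\sum_t\Gamma_t\eta_t$, where

$$Z_{n_0}=0,\qquad Z_{t+1}=Z_t-\Gamma_t\xi_t+G_{t+1}d_t .$$

The variable $Z_t$ is a function of $\theta_1,\dots,\theta_{t-1}$, so it is orthogonal to $\xi_t$. By (3.3),

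$$\|Z_{t+1}\|_2\le\big(\|Z_t\|_2^2+\Gamma_t^2E\xi_t^2\big)^{1/2}+LG_{t+1}t^{-\omega}.$$

Fix $\lambda>1$. By (3.5) and Lemma 1(ii), for large $n$ and all $n_0\le t<n$,

$$E\xi_t^2\le\lambda,\qquad m_{t+1}\le\lambda m_t,\qquad G_{t+1}t^{-\omega}\le\lambda G_tb^{-3/2}.$$

Also $b\,\Gamma_t^2\le\int_{r_t}^{r_{t+1}}k^2$. Suppose that $\sqrt b\,\|Z_t\|_2\le\lambda m_t$. Using $\sqrt{x^2+y}\le x+y/(2x)$ and (2.3), we get

$$\sqrt b\,\|Z_{t+1}\|_2\le\lambda m_t+\frac1{2m_t}\int_{r_t}^{r_{t+1}}k^2+\frac{\lambda LG_t}b\le\lambda m_t+\lambda\int_{r_t}^{r_{t+1}}\Big(\frac{k^2}{2m}+LG\Big)=\lambda m_{t+1}.$$

By induction, $b\,EZ_n^2\le\lambda^2m(0)^2$.

Given all the categories, the $\eta_t$ are independent and centred. They are therefore orthogonal to one another and to $Z_n$. Letting $\lambda\downarrow1$, we obtain

$$\limsup_n\ b\,\sup_{\mathcal P}E\Big(Z_n-\sum_t\Gamma_t\eta_t\Big)^2\le m(0)^2+\beta\int_{-\infty}^0k^2=C(\rho_j).$$

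Since $q_n-g_n(q)\in V$, summation over $j$ proves the bound for $g_n(q)$.

*Step 2: the preliminary estimate.* For small $\tau>0$ let $\Omega=\{|\tilde q-q|\le\tau\}$, an event in $\mathcal F_{n_0-1}$. By (3.2), (3.4) and the Azuma–Hoeffding inequality, $\sup_{\mathcal P}P(\Omega^c)$ is exponentially small in $N$. The loss of $\hat g_n$ is bounded, so $\Omega^c$ contributes $o(1/b)$ to its risk. Truncation does not increase the loss. It therefore suffices to compare $g_n(\tilde q)$ with $g_n(q)$ on $\Omega$.

Conjugation by $\operatorname{diag}(\sqrt{p(i)})$ turns $R_p$ into a symmetric matrix depending continuously on $p$. By Lemma 1(ii) and the continuity of the functional calculus, $\mathbf G_p(r)$ and $\mathbf G_p'(r)$ are jointly continuous. They also decay exponentially as $r\to-\infty$, uniformly for $p$ near $q$. Hence there are a constant $K$ and a function $\iota(\tau)$, tending to $0$ with $\tau$, such that $|p-q|\le\tau$ implies

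$$\|\mathbf G_p(r)-\mathbf G_q(r)\|+\|\mathbf G'_p(r)-\mathbf G'_q(r)\|\le\iota(\tau)e^{r/K},\qquad\sup_{t,x}|F_{t,p}(x)-F_{t,q}(x)|\le\iota(\tau).$$

Subtract (4.2) for $p=q$ from (4.2) for $p=\tilde q$, and multiply by $\mathbf 1_\Omega$. The difference of the drift sums has $L^2$ norm at most

$$\sum_t\iota(\tau)e^{r_{t+1}/K}\,O(b^{-3/2})=O(\iota(\tau)b^{-1/2}).$$

By (3.4), the difference of the noise sums is a sum of martingale differences. These are bounded by $O(\iota(\tau)b^{-1}e^{r_t/K})$, so its $L^2$ norm is also $O(\iota(\tau)b^{-1/2})$. The implied constants do not depend on $\tau$ or on the law. Letting $n\to\infty$ and then $\tau\to0$ proves the bound for $\hat g_n$.

For the last assertion, write

$$g_n(\tilde q)-\tilde q=\sum_t\mathbf\Gamma_{t,\tilde q}(q_t-\tilde q)+\sum_t\mathbf\Gamma_{t,\tilde q}[F_{t,\tilde q}(x_t)-q_t].$$

On $\Omega$, the first sum is $O(\tau+\varepsilon_{n_0})$. By the Azuma–Hoeffding inequality, the probability that $\Omega$ occurs and the second sum exceeds $\tau$ in norm is exponentially small in $b$. Since $\tau$ is arbitrary, the assertion follows. ∎

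We next show that no estimator, linear or not, does better.

**THEOREM 4.2.** *Assume (A1) and (A2). For any estimators $g_n=g_n(x_1,\dots,x_n)$,*

$$\liminf_{n\to\infty}\ b\,\sup_{\mathcal P}E|g_n-q_n|^2\ge C^*.$$

*Consequently (1.2) holds.*

**PROOF.** Fix $0<\delta<1$ and $0<L'<L$. Apply Section 2 to each $\rho_j$, with $L'$ in place of $L$ and with a common $T$. Let $\phi,\mu,\sigma$ now denote the diagonal matrices formed from the resulting functions. We identify $V$ with $\mathbb R^{s-1}$ through the basis $\{v_j\}$, and put $R=\operatorname{diag}(\rho_j)$.

*Step 1: a finite family of laws.* Put $n_1=n-\lfloor Tb\rfloor$, and let $q_t=q$ for $t\le n_1$. Since $q_t$ may depend only on earlier categories, we have to produce the variable $\zeta$ of Lemma 2 from them.

Choose points $y_0,y_1,\dots\in\mathbb R^{s-1}$ whose empirical distributions converge to $N(0,\sigma(-T)^2)$, weakly and with second moments. Almost every independent sample from that law will do.

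Let $H$ be the number of $t<n_1$ with $\theta_t=1$. For fixed $\ell$, the law of $H$ modulo $\ell$ tends to the uniform law. We can therefore let $\ell=\ell_n\to\infty$ so slowly that

$$\max_u\big|\ell\,P(H\equiv u\bmod\ell)-1\big|\to0 .$$

For each $\kappa\in\{0,\dots,\ell-1\}$ put $\zeta^n=y_{(H+\kappa)\bmod\ell}$. Starting from $M_{n_1}=\zeta^n$ and $h_{n_1}=0$, define for $n_1\le t<n$

$$\begin{aligned}M_{t+1}&=M_t-b^{-1/2}\phi(r_t)\,(e_{\theta_t}-q_t),\\ h_{t+1}&=h_t+b^{-1}\mu(r_t)M_t\,\mathbf 1\{|M_t|\le D_n\},\\ q_{t+1}&=q+b^{-1/2}h_{t+1}.\end{aligned}\tag{4.3}$$

Here $D_n=\sqrt b\,\varepsilon_{2n}/(T\sup_r\|\mu(r)\|)$, which tends to infinity by (A2). After instant $n$, let $q_t$ return to $q$ in $\lceil2Tb\rceil$ equal steps and then remain there. Call the resulting law $P_{n,\kappa}$.

We check that $P_{n,\kappa}\in\mathcal P$ for all $\kappa$ when $n$ is large. By the choice of $D_n$, we always have $|q_t-q|\le\varepsilon_{2n}$. Also $q_t=q$ for $t\ge2n$. So the $q_t$ are probability vectors and (3.2) holds.

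The sequence $M_t$ is a martingale. By (3.5) and (2.3), its matrix of second moments is $\sigma(r_t)^2+o(1)$, uniformly in $t$ and $\kappa$. Thus, for $|v|=1$ and $n_1\le t<n$,

$$E\langle v,q_{t+1}-q_t\rangle^2\le b^{-3}E\langle v,\mu(r_t)M_t\rangle^2\le(L'^2+o(1))\,n^{-2\omega}\le L^2n^{-2\omega}.$$

It follows that $\|\langle v,q_n-q\rangle\|_2\le TbLn^{-\omega}$. Each step of the return therefore has $L^2$ norm at most $\frac12Ln^{-\omega}$ in the direction $v$. The return ends at an instant $n(1+o(1))$, so (3.3) holds for all $t$.

*Step 2: change of measure.* Give $\kappa$ the uniform distribution, and let $P_n$ be the resulting joint law. Under a second law $Q$, let the categories be independent with law $q$, let the patterns have the same conditional densities, and let $\kappa$ be uniform and independent of both. Then, under $Q$, the variable $\zeta^n$ is independent of all categories and patterns.

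Let $\hat h_n$ be the projection of $\sqrt b\,(g_n-q)$ on $V$, and put $\Delta X_t=b^{-1/2}(e_{\theta_t}-q)$. Since $q_t(\theta_t)/q(\theta_t)=1+\langle h_t,\Delta X_t\rangle$, we have

$$b\,\sup_{\mathcal P}E|g_n-q_n|^2\ \ge\ b\,E_{P_n}|g_n-q_n|^2\ \ge\ E_Q\big[\Lambda_n|\hat h_n-h_n|^2\big],\tag{4.4}$$

where $\Lambda_n=\prod_{t=n_1}^n(1+\langle h_t,\Delta X_t\rangle)$.

*Step 3: passage to the limit.* Split $\Delta X_t$ into

$$\Delta U_t=b^{-1/2}(\pi_{t,q}(x_t)-q),\qquad\Delta W_t=b^{-1/2}(e_{\theta_t}-\pi_{t,q}(x_t)).$$

Let $X^n,U^n,W^n$ be the linearly interpolated partial sums from $t=n_1$, on the time scale $r\in[-T,0]$.

Under $Q$, the invariance principle for bounded independent summands shows that $U^n$ converges in law to a Brownian motion $U$ with covariance $R$. Given the patterns, the $\Delta W_t$ are independent, centred and $O(b^{-1/2})$. By the law of large numbers, the conditional covariance of $W^n(r)$ tends in probability to $(r+T)(I-R)$. Hence the conditional law of $(W^n,\zeta^n)$ given the patterns converges in probability to a non-random limit. This limit is the law of a Brownian motion $W$ with covariance $I-R$ and an independent $\zeta\sim N(0,\sigma(-T)^2)$.

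Regard $\hat h_n$ as taking values in the compact space $[-\infty,\infty]^{s-1}$. Choose a subsequence along which the last member of (4.4) tends to its lower limit and

$$(\hat h_n,U^n,W^n,\zeta^n)\Rightarrow(\hat h,U,W,\zeta).$$

Since $(\hat h_n,U^n)$ is a function of the patterns, the preceding paragraph shows that

$$(\hat h,U)\ \text{is independent of}\ (W,\zeta).\tag{4.5}$$

In particular, $X=U+W$ is a standard Brownian motion. We keep the letter $Q$ for the limit law.

The sums $\sum_{r_t<r}\Delta X_t\Delta X_t^{\mathsf T}$ converge to $(r+T)I$, uniformly in probability. By Skorokhod's representation, we may suppose that all these convergences are almost sure. Since $\phi$ is Lipschitz, summation by parts then shows that $\sum_{r_t<r}\phi(r_t)\Delta X_t\to\int_{-T}^r\phi\,dX$ uniformly.

Now $b^{-1/2}(e_{\theta_t}-q_t)=\Delta X_t-h_t/b$. So, apart from the truncation, (4.3) is Euler's scheme for the linear system

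$$M(r)=\zeta-\int_{-T}^r\phi\,dX+\int_{-T}^r\phi h,\qquad h(r)=\int_{-T}^r\mu M.\tag{4.6}$$

By Gronwall's inequality, $\max_t|M_t|$ stays bounded along each sample path, so the truncation is eventually inactive. A second application shows that the scheme converges uniformly to $(M,h)$.

The difference quotients of $h_t$ converge boundedly and almost everywhere to $\mu M$. Summation by parts therefore gives

$$\sum_t\langle h_t,\Delta X_t\rangle\to\int_{-T}^0\langle h,dX\rangle,\qquad\sum_t\langle h_t,\Delta X_t\rangle^2\to\int_{-T}^0|h|^2 .$$

The individual terms tend to zero uniformly. Hence

$$\Lambda_n\to\Lambda=\exp\Big(\int_{-T}^0\langle h,dX\rangle-\frac12\int_{-T}^0|h|^2\Big).$$

By Fatou's lemma, the lower limit of the last member of (4.4) is at least $E_Q[\Lambda|\hat h-h(0)|^2]$. We may suppose that this is finite.

*Step 4: the Gaussian problem.* Under $Q$, the process $h$ is Gaussian with bounded variance. Novikov's condition thus holds on each interval of a sufficiently fine partition. This implies that $\bar P=\Lambda Q$ is a probability ([12], Corollary 3.5.14).

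Put $Y=R^{-1}U$ and $B^*=Y-X$. Under $Q$, the process $B^*$ is a Brownian motion with covariance $R^{-1}-I$. It is uncorrelated with $(X,\zeta)$, and hence independent of it. Since $\Lambda$ is a function of $(X,\zeta)$, the same is true under $\bar P$.

By Girsanov's theorem, $B=X-\int h$ is under $\bar P$ a standard Brownian motion independent of $\zeta$, and the law of $\zeta$ is unchanged. Comparing (4.6) with (2.7), we see that under $\bar P$ the $s-1$ coordinates form independent models of the kind in Lemma 2. In particular, each $S_j$ is independent of the whole vector path $Y$.

The density $\Lambda$ is a function of $(U,W,\zeta)$, so the change of measure preserves the conditional law of $\hat h$ given these variables. By (4.5), that law depends only on $U$, or equivalently on $Y$. Hence $E_{\bar P}[S_j\hat h_j]=0$, and Schwarz's inequality gives

$$E_{\bar P}|\hat h-h(0)|^2\ge\sum_j\frac{(E_{\bar P}[S_jh_j(0)])^2}{E_{\bar P}S_j^2}.$$

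Apply (2.8), and let $\delta\to0$ and $L'\to L$. This proves the lower bound. Together with Theorem 4.1, it proves (1.2). ∎

We now turn to classification with two categories. For a rule $\varphi_n(x_1,\dots,x_n)$, let $\mathcal E(\varphi_n)$ be its probability of misclassifying $x_n$, minus that of the Bayes rule which knows $q_n$. Put $\vartheta=f_2/(f_1+f_2)$, and let $\nu$ be the image of the measure $(f_1+f_2)\,dx$ under $\vartheta$.

**THEOREM 4.3.** *In addition to (A1) and (A2), suppose that*

(i) *$s=2$ and $f_{t,i}=f_i$ for all $t$;*

(ii) *near the point $q(1)$, the measure $\nu$ has a continuous positive density $\chi$.*

*Then*

$$\lim_{n\to\infty}\ b\,\inf_{\varphi_n}\sup_{\mathcal P}\mathcal E(\varphi_n)=\tfrac12\,\chi(q(1))\,q(1)q(2)\,C(\rho_1).$$

*The limit is attained by choosing category 1 when $\vartheta(x_n)\le\hat g_n(1)$.*

**PROOF.** The Bayes decision function is

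$$q_n(1)f_1-q_n(2)f_2=(q_n(1)-\vartheta)(f_1+f_2).$$

Let $g$ be a probability vector depending on $x_1,\dots,x_{n-1}$. The rule with threshold $g(1)$ has excess

$$\mathcal E=E\int_I|q_n(1)-u|\,\nu(du),$$

where $I$ is the half-open interval between $g(1)$ and $q_n(1)$. The integral is at most $2$. As $g$ and $q_n$ tend to $q$, it equals

$$\big(\tfrac12\chi(q(1))+o(1)\big)\,q(1)q(2)\,|g-q_n|^2 .\tag{4.7}$$

The upper bound now follows from (3.2) and the two assertions about $\hat g_n$ in Theorem 4.1.

Under the mixture $P_n$ of the preceding proof, the best of all rules is the threshold rule with $g=E_{P_n}[q_n\mid x_1,\dots,x_{n-1}]$. Both $g$ and $q_n$ lie within $\varepsilon_n$ of $q$, so (4.7) applies uniformly. The proof of Theorem 4.2 bounds the middle member of (4.4) from below, and this gives the required lower bound. ∎

## § 5. Comparison with stochastic approximation and with independent categories

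We first return to (1.1), with a fixed initial value. Its weights are asymptotically exponential, whereas by Lemma 1(iii) the optimal weights are not when $\rho<1$. The next theorem shows that this always costs something, and bounds the cost for two categories.

**THEOREM 5.1.** *Assume (A1) and (A2).*

(i) *Suppose that some $\rho_j<1$. Let $a,\alpha>0$, and let the functions $F_t$ satisfy $\int F_tf_{t,i}=e_i$ and $\int|F_t|^2f_{t,i}<\infty$ for all $t,i$. Then the algorithm (1.1) satisfies*

$$\liminf_{n\to\infty}\ b\,\sup_{\mathcal P}E|g_n-q_n|^2>C^*.$$

(ii) *Let $s=2$ and $\rho=\rho_1$. Take $F_t=F_{t,q}$, $\alpha=2\omega/3$, $a=(4L^2\rho)^{1/3}$, and a probability vector $g_0$. Then*

$$\limsup_{n\to\infty}\ b\,\sup_{\mathcal P}E|g_n-q_n|^2\le\Big(\frac{81}{64}\Big)^{1/3}C^*<1.082\,C^*.$$

**PROOF.** Put $\gamma_t=at^{-\alpha}$.

(i) Fix $j$ with $\rho_j<1$, and use the notation of Step 1 of Theorem 4.1. The weight of $F_t(x_t)$ in $g_n$ is

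$$\Gamma^0_t=\gamma_t\prod_{t<u\le n}(1-\gamma_u).$$

Let $k^0(r)=ae^{ar}$ if $\alpha=2\omega/3$, and let $k^0=0$ otherwise. Uniformly for $r_t$ in compact subsets of $(-\infty,0)$,

$$b\,\Gamma^0_t-k^0(r_t)\to0,\qquad b\,\Gamma_t-k(r_t)\to0 .$$

Put $g^*=g_n(q)$ and $\eta^0_t=\langle v_j,F_t(x_t)-F_{t,q}(x_t)\rangle$. Given the categories, $\langle v_j,g_n-g^*\rangle$ is a constant plus a sum of independent centred terms. For $n_0\le t<n$, the $t$-th term is

$$(\Gamma^0_t-\Gamma_t)\eta_t+\Gamma^0_t\eta^0_t .$$

Suppose first that $\theta_t$ has law $q$. The variable $\eta^0_t$ is a function of $x_t$ with mean zero given $\theta_t$. It is therefore orthogonal to $e_{\theta_t}$ and to $\pi_{t,q}(x_t)=E[e_{\theta_t}\mid x_t]$, and hence to $\eta_t$. So the $t$-th term has mean square at least $(\Gamma^0_t-\Gamma_t)^2(\beta_j-o(1))$.

The same bound holds uniformly on $\mathcal P$, because there $P(\theta_t=i)\ge(1-o(1))q(i)$. Consequently

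$$\liminf_n\ b\,\inf_{\mathcal P}E|g_n-g^*|^2\ge D:=\beta_j\int_{-\infty}^0(k^0-k)^2 ,$$

and $D>0$ by Lemma 1(iii).

With $\bar g=(g_n+g^*)/2$, the parallelogram law reads

$$|g_n-q_n|^2=2|\bar g-q_n|^2-|g^*-q_n|^2+\tfrac12|g_n-g^*|^2 .$$

Apply Theorem 4.2 to $\bar g$ and Theorem 4.1 to $g^*$. The lower limit in (i) is then at least $2C^*-C^*+D/2>C^*$.

(ii) Here $q_t-g_t\in V$, and $\langle v_1,q_t-g_t\rangle=Z_t-Z^*_t$, where $Z_0^*=0$ and

$$Z_t=(1-\gamma_t)(Z_{t-1}+d_{t-1})-\gamma_t\xi_t,\qquad Z^*_t=(1-\gamma_t)Z^*_{t-1}+\gamma_t\eta_t ,$$

with the convention $q_0=q_1$. The two parts are orthogonal, because $Z_t$ is a function of the categories. Lemma 3 gives $\limsup t^\alpha\sup_{\mathcal P}E(Z^*_t)^2\le\beta_1a/2$.

Put $y=\sqrt{1+8\rho}\in(1,3]$ and $u=2/(1+y)$. The inequality

$$(Z+d)^2\le(1+u\gamma_t)Z^2+\Big(1+\frac1{u\gamma_t}\Big)d^2$$

yields, uniformly on $\mathcal P$,

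$$EZ_t^2\le\big(1-(2-u+o(1))\gamma_t\big)EZ_{t-1}^2+\Big(\frac{L^2}{ua}+a^2+o(1)\Big)t^{-2\alpha}.$$

We apply Lemma 3 again and use $a^3=L^2(y^2-1)/2$. The upper limit in (ii) is then at most

$$\frac{L^2/(ua)+a^2}{(2-u)a}+\frac{\beta_1a}2=\frac{L^2(5+y)}{2a^2}=\Big(\frac{3J(\rho)(5+y)^3}{512}\Big)^{1/3}C(\rho).$$

It remains to show that $J(\rho)(5+y)^3\le216$. First,

$$216(1+2\rho)-(5+y)^3=(y-1)^2(37-y)\ge0 .$$

Secondly, $(1+2\rho)J(\rho)\le1$. This is an equality at $\rho=1$, and for $\rho<1$ it is equivalent to

$$\frac{(\rho-1)(\rho+5)}{4\rho+2}-\log\rho\ge0 .$$

The left side vanishes at $\rho=1$ and has derivative $(\rho-1)^3/(\rho(2\rho+1)^2)\le0$, which completes the proof. ∎

Finally, let $\mathcal P_0\subset\mathcal P$ consist of the laws with independent categories, that is, with non-random $q_t$. The upper bound below is the classical one for triangular weights (cf. [7]). Combined with Theorem 4.2, it shows that dependence has a strictly positive cost.

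**THEOREM 5.2.** *Assume (A1) and (A2). Then*

$$\limsup_{n\to\infty}\ b\,\inf_{g_n}\sup_{\mathcal P_0}E|g_n-q_n|^2\le\sum_{j=1}^{s-1}J(\rho_j)^{1/3}C(\rho_j)<C^*.$$

**PROOF.** Use (4.1) with $p=q$, but in the direction $v_j$ take

$$G(r)=(1+r/T)_+^2,\qquad T^3=\frac6{\rho_jL^2}.$$

The identity (4.2) still holds, and its drift sum is now non-random. By (3.3) and (3.5), $b$ times the mean square of its $j$-th coordinate is at most

$$\Big(L\int G\Big)^2+\frac1{\rho_j}\int(G')^2+o(1)=\frac{L^2T^2}9+\frac4{3\rho_jT}+o(1)=\Big(\frac{4L^2}{3\rho_j^2}\Big)^{1/3}+o(1).$$

The last constant equals $J(\rho_j)^{1/3}C(\rho_j)$, and $J(\rho_j)<1$. ∎

## References

[1] The source paper, on pattern classification by learning with and without a teacher for dependent categories; in particular its §§ 2, 3 and 5.

[2] V. Dupač, A dynamic stochastic approximation method, *Ann. Math. Statist.* 36 (1965).

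[3] J. Cutler, D. Drusvyatskiy and Z. Harchaoui, Stochastic optimization under distributional drift, arXiv:2108.07356.

[4] S. Khodadadian, Stochastic tracking of drifting affine fixed points, arXiv:2610.25699.

[5] Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama and Z.-H. Zhou, Adapting to online label shift with provable guarantees, *NeurIPS* (2022).

[6] D. Baby, S. Garg, T.-C. Yen, S. Balakrishnan, Z. C. Lipton and Y.-X. Wang, Online label shift: optimal dynamic regret meets practical algorithms, *NeurIPS* (2023).

[7] J. Sacks and D. Ylvisaker, Linear estimation for approximately linear models, *Ann. Statist.* 6 (1978).

[8] K. Zhou, K. Glover, B. Bodenheimer and J. Doyle, Mixed $H_2$ and $H_\infty$ performance objectives I: robust performance analysis, *IEEE Trans. Automat. Control* 39 (1994).

[9] J. P. M. Schalkwijk and T. Kailath, A coding scheme for additive noise channels with feedback I, *IEEE Trans. Inform. Theory* 12 (1966).

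[10] Y.-H. Kim, Feedback capacity of the first-order moving average Gaussian channel, *IEEE Trans. Inform. Theory* 52 (2006).

[11] D. C. Boes, On the estimation of mixing distributions, *Ann. Math. Statist.* 37 (1966).

[12] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer (1991).
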